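\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\title{Linear Programming Formulations of Optimal Size\\ for the $k$-Core Detection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-core of a network is its largest induced subgraph with all degrees at least $k$.
Cerulli, Serra, Sorgente, Archetti and Ljubi\'c proved that, in a graph with $n$ nodes and $m$ edges, the $k$-core left by any removal of nodes is computed by a linear program with $\Theta(n+m)$ variables and constraints, all of whose optimal solutions are integer.
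We reach the same conclusion with $O(n+\min\{m,\,k^2n\log(2+m/n)\})$ variables and constraints.
For fixed $k$, this lowers the worst-case size from $\Theta(n^2)$ to $O(n\log n)$.
Both programs stay exact under arbitrary nonnegative node weights, and we prove a lower bound for all linear programs with this property.
It shows that our bound is optimal for every fixed $k\ge2$.
For unrestricted $k\geq 2$, it determines the optimal size up to a factor $O(\log k)$ on large graphs of maximum degree $\Delta\ge32k$.
By duality, the Collapsed $k$-Core Problem has a mixed-integer linear formulation of the reduced size with $n$ binary variables.
\end{abstract}

\section{Introduction}
A common model of engagement in a social network assumes that a user stays as long as at least $k$ of her friends do. The departure of a few users may then start a cascade, and the users who survive it form the $k$-core of the remaining graph. The Collapsed $k$-Core Problem \citep{zhang2017} asks for $b$ users whose departure leaves as few survivors as possible.

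This is a bilevel problem: a leader removes a set $W$ of nodes from a graph $\G=(V,E)$, and a follower computes the $k$-core of what is left. Suppose that the follower's task, the $k$-Core Detection Problem, can be written as a Linear Programming (LP) problem
\[
\max\Big\{\sum_{i\in V}y_i~:~(y,z)\in P,\quad y_i\le1-w_i\ \ \forall\,i\in V\Big\},
\]
where $w$ is the incidence vector of $W$ and the polyhedron $P$ does not depend on $W$. Then duality merges the two levels into a single model, whose size is governed by the size of $P$.

\citet[Theorem~1]{cerulli2023} constructed such a polyhedron and proved that every optimal solution of the resulting LP is integer. The single-level model obtained from it was the most effective one in their experiments. Their LP has a variable and several constraints for each edge, so its size is $\Theta(n+m)$, where $n=|V|$ and $m=|E|$. However, a node only needs to know whether $k$ of its neighbors survive. We ask how many variables and constraints are really necessary.

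\paragraph{Contributions}
We first show that every graph has an LP of the above form with
\[
O\Big(n+\sum_{i\in V}\min\{d_i,\,k^2\log(d_i+1)\}\Big)
\]
variables and constraints, where $d_i$ is the degree of node $i$ (Theorem~\ref{th:upper}). For every $W$, its optimal solution is unique and is binary in all variables. The size is always $O(n+m)$, and it is $O(n\log n)$ for fixed $k$. The proof goes through an integrality result for a family of formulations (Proposition~\ref{pr:circuit}), which contains the theorem of \citet{cerulli2023} as a special case.

We then prove a lower bound. Their LP and ours both remain exact when the nodes carry arbitrary nonnegative weights. For $k\ge2$, $\Delta\ge32k$ and $n\ge\Delta^5$, we give graphs of maximum degree at most $\Delta$ on which every LP with this property has
\[
\Omega\big(n\cdot\min\{\Delta,\,k^2\log\Delta/\log k\}\big)
\]
inequalities, however many auxiliary variables and equations it uses (Theorem~\ref{th:lower}). Hence, for each fixed $k\ge2$, the optimal worst-case size on $n$ nodes is $\Theta(n\log n)$. The bound also shows that the size $O(n\Delta)$ of the edge-based model cannot be improved in general when $32k\le\Delta\le k^2$.

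Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:not} fixes the terminology. Section~\ref{sec:upper} builds the new formulation, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:coll} derives a single-level model of the Collapsed $k$-Core Problem. Section~\ref{sec:concl} lists the remaining questions.

\section{Literature Review}\label{sec:lit}
Cores go back to \citet{seidman1983}. As is now customary, we do not require them to be connected.
\begin{definition}
A set $K\subseteq V$, possibly empty, is a $k$-subcore of $\G$ if each node of $K$ has at least $k$ neighbors in $K$. The union of all $k$-subcores is again a $k$-subcore, called the $k$-core of $\G$.
\end{definition}
The $k$-core can be found in linear time \citep{batagelj2003}, whereas the Collapsed $k$-Core Problem is NP-hard \citep{zhang2017}. Its parameterized complexity is analyzed by \citet{luo2018}. \citet{kroger2022} study integer programming models for the related Anchored $k$-Core Problem. The closest work to ours is that of \citet{cerulli2023}, whose LP is recalled in Subsection~\ref{sub:edge}. We are not aware of an asymptotically smaller LP for this task, nor of an earlier superlinear lower bound.

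Our construction uses monotone circuits. Simulating such circuits by linear programs is a known technique: see \citet{oliveira2019} and, for formulas, \citet{fiorini2017}. Our circuits for threshold functions combine three familiar ideas. These are hashing the inputs into groups \citep{friedman1986,naor1995}, recursive probabilistic amplification \citep{valiant1984}, and sorting networks \citep{batcher1968}. Hashing is also used by \citet{krapivin2026} to encode cardinality constraints with few clauses. When one counts clauses or binary gates, each input has to be paid for. In an LP, a disjunction of any length needs only one new variable, so the number of variables can be logarithmic in the number of inputs.

Following \citet{yannakakis1991}, lower bounds on LP size are usually obtained by studying slacks. Ours uses the slacks to extract many cover-free families on disjoint sets of inequalities. The bound that we need for such families is due to \citet{dyachkov1982}, and we reproduce the short proof of \citet{furedi1996}. A related covering argument is applied to neighborly polytopes by \citet{fiorini2013}. The main difficulty in our setting is that a single inequality might serve many nodes of the graph.

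\section{Notations}\label{sec:not}
Graphs are simple and undirected, and $k$ is an integer with $1\le k\le n$. We write $N(i)$ for the neighborhood of node $i$, $d_i=|N(i)|$, and $\chi^U$ for the incidence vector of $U\subseteq V$. The $k$-core of the graph obtained by deleting $W$ is denoted by $C_k(\G\setminus W)$. It is the largest $k$-subcore of $\G$ disjoint from $W$. The symbol $\log$ denotes the logarithm in base two. Implied constants are absolute, unless $k$ is said to be fixed.

\begin{definition}\label{def:form}
Consider a finite system of linear equations and inequalities with real coefficients, with solution set $P\subseteq[0,1]^V\times\R^{n'}$ for some $n'\geq 0$. It is a \emph{$k$-core formulation} of $\G$ if, for all $W\subseteq V$ and all $c\in\R_+^V$, the problem
\begin{equation}\label{eq:lp}
\max\Big\{\sum_{i\in V}c_iy_i~:~(y,z)\in P,\quad y\le\mathbf 1-\chi^W\Big\}
\end{equation}
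has optimal value $\sum_{i\in C_k(\G\setminus W)}c_i$. Its \emph{size} is its number of inequalities.
\end{definition}

We will work with the following equivalent conditions.
\begin{lemma}\label{le:char}
A system with solution set $P\subseteq[0,1]^V\times\R^{n'}$ is a $k$-core formulation if and only if:
\begin{itemize}
\item[\textup{(F1)}] for each $k$-subcore $K$ there is a vector $z$ with $(\chi^K,z)\in P$;
\item[\textup{(F2)}] for each $(y,z)\in P$, the support $\{i:y_i>0\}$ is a $k$-subcore.
\end{itemize}
In this case $\chi^{C_k(\G\setminus W)}$ is the componentwise largest vector $y$ among the feasible solutions of~\eqref{eq:lp}.
\end{lemma}
\begin{proof}
By (F2), the support of a feasible $y$ in~\eqref{eq:lp} is a $k$-subcore disjoint from $W$, so $y\le\chi^{C_k(\G\setminus W)}$. By (F1), equality is attained. This proves sufficiency and the last claim.

Conversely, (F1) follows by taking $W=V\setminus K$ and $c=\mathbf 1$. For (F2), let $U$ be the support of $y$ and let $W=V\setminus U$. For $i\in U$ and $c=\chi^{\{i\}}$, the value of~\eqref{eq:lp} is positive, so $i\in C_k(\G\setminus W)$. Hence $U=C_k(\G\setminus W)$.
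\end{proof}

\section{Mathematical formulations for the $k$-Core Detection Problem}\label{sec:upper}
We recall the known formulation, embed it into a family of formulations indexed by circuits, and then construct a small member of this family.

\subsection{Edge-based formulation}\label{sub:edge}
\citet{cerulli2023} use variables $u_i$ for the nodes outside the $k$-core and variables $x_{ij}$ for the products $u_iu_j$. After the substitution $y_i=1-u_i$, $z_{ij}=1-u_i-u_j+x_{ij}$, the LP in their Theorem~1 maximizes $\sum_iy_i$ over $y\in[0,1]^V$ and $z\in\R^E$ subject to
\begin{subequations}\label{eq:edge}
\begin{align}
&\max\{0,\,y_i+y_j-1\}\le z_{ij}\le\min\{y_i,y_j\}&&\forall\,\{i,j\}\in E\\
&k\,y_i\le\sum_{j\in N(i)}z_{ij}&&\forall\,i\in V.
\end{align}
\end{subequations}
Their theorem states that all its optimal solutions are integer.

\subsection{Circuit-based formulation}
A \emph{circuit} on a set of inputs is a sequence of gates. Each gate $g$ has a set $\In(g)$ of predecessors, chosen among the inputs and the earlier gates. An AND gate has two predecessors. An OR gate has any number of them, and the empty OR is the constant $0$. For an input or gate $g$, let $g(U)\in\{0,1\}$ be its value when exactly the inputs in $U$ are set to $1$.

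A \emph{degree circuit} for $\G$ is a circuit with input set $V$ and gate set $A$, together with the following data for each node $i$: an integer $\kappa_i\in\{1,\dots,k\}$, and a set $O_i$ of AND gates, each having $i$ as a predecessor. We require that
\begin{equation}\label{eq:test}
\sum_{g\in O_i}g(U)\ge\kappa_i\iff|U\cap N(i)|\ge k\qquad\text{whenever } i\in U\subseteq V.
\end{equation}
For $a\in V\cup A$, let $\Out(a)$ be the set of OR gates that have $a$ as a predecessor. We introduce a variable $z_g$ for each gate, use $z_i$ as a second name for $y_i$, and impose
\begin{subequations}\label{eq:circ}
\begin{align}
&z_g\le z_a,\quad z_g\le z_{a'}&&\forall\text{ AND gates }g,\ \In(g)=\{a,a'\}\label{eq:and-up}\\
&z_g\ge z_a+z_{a'}-1&&\forall\text{ AND gates }g,\ \In(g)=\{a,a'\}\label{eq:and-low}\\
&z_g\le\sum_{a\in\In(g)}z_a&&\forall\text{ OR gates }g\label{eq:or-up}\\
&\sum_{g\in\Out(a)}z_g\ge|\Out(a)|\,z_a&&\forall\,a\in V\cup A\label{eq:or-low}\\
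&\kappa_i\,y_i\le\sum_{g\in O_i}z_g&&\forall\,i\in V\label{eq:deg}\\
&0\le z_a\le1&&\forall\,a\in V\cup A.\label{eq:box}
\end{align}
\end{subequations}
Constraint~\eqref{eq:or-low} is the sum of the usual inequalities $z_g\ge z_a$ over $g\in\Out(a)$. Thanks to this aggregation, the size does not depend on the number of wires: there are $n+|A|$ variables and at most $4n+6|A|$ inequalities. We now show that integrality at the optimum is not lost.

\begin{proposition}\label{pr:circuit}
For every degree circuit, system~\eqref{eq:circ} is a $k$-core formulation. For every $W\subseteq V$ and every strictly positive $c$, problem~\eqref{eq:lp} over this system has a unique optimal solution. It is given by $y=\chi^K$ and $z_g=g(K)$ for $g\in A$, where $K=C_k(\G\setminus W)$.
\end{proposition}
\begin{proof}
If $K$ is a $k$-subcore, the assignment $z_a=a(K)$ satisfies all the gate constraints and the bounds. It satisfies~\eqref{eq:deg} by~\eqref{eq:test} for $i\in K$, and trivially for $i\notin K$. This gives (F1).

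Let $(y,z)$ be feasible, and let $U$ be the support of $y$. Induction along the circuit, using~\eqref{eq:and-up}, \eqref{eq:or-up} and~\eqref{eq:box}, shows that
\begin{equation}\label{eq:zero}
a(U)=0\ \Longrightarrow\ z_a=0\qquad\forall\,a\in V\cup A.
\end{equation}
For $g\in O_i$ we also have $z_g\le y_i$ by~\eqref{eq:and-up}. Therefore
\[
\kappa_i\,y_i\le\sum_{g\in O_i}z_g\le y_i\sum_{g\in O_i}g(U).
\]
If $i\in U$, we divide by $y_i$ and obtain $|U\cap N(i)|\ge k$ from~\eqref{eq:test}. This gives (F2).

Now let $c$ be strictly positive and $K=C_k(\G\setminus W)$. By Lemma~\ref{le:char}, every optimal solution has $y=\chi^K$. In view of~\eqref{eq:zero}, it remains to show that $g(K)=1$ implies $z_g=1$. We use induction again. For an AND gate, apply~\eqref{eq:and-low}. An OR gate $g$ with $g(K)=1$ has a predecessor $a$ with $a(K)=1$, and so $z_a=1$. Then~\eqref{eq:or-low} and~\eqref{eq:box} force the variables of all gates in $\Out(a)$, including $g$, to equal $1$.
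\end{proof}

Take one AND gate for each edge, let $O_i$ consist of the gates of the edges at $i$, and let $\kappa_i=k$. Then~\eqref{eq:circ} becomes~\eqref{eq:edge}. Thus Proposition~\ref{pr:circuit} contains Theorem~1 of \citet{cerulli2023}, and it shows that their model is a $k$-core formulation in the sense of Definition~\ref{def:form}.

The case $k=2$ shows where a saving can come from. Label the neighbors of a node $i$ with $d_i\geq 2$ by distinct binary strings of length $\lceil\log d_i\rceil$. At least two neighbors survive exactly when, in some position, one survivor has a $0$ and another has a $1$. Each position needs two OR gates and one AND gate. We take the OR over all positions and then the AND with $i$. This tests node $i$ with $3\lceil\log d_i\rceil+2$ gates and $\kappa_i=1$.

\subsection{Counting with few gates}
For general $k$, we count the surviving neighbors by a randomized recursion that may underestimate their number but never overestimates it.

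A \emph{counter} on a finite set $D$ is a circuit with input set $D$ and output gates $o_1,\dots,o_M$ such that $o_j(T)=1$ implies $|T|\ge j$, for all $T\subseteq D$. We say that it \emph{counts} $T$ if $|T|\le M$ and $o_j(T)=1$ for all $j\le|T|$. At most $|T|$ outputs equal $1$ on $T$, and exactly $|T|$ do if $T$ is counted.

To describe the failure probability, define for $\ell\ge0$
\[
\theta_0=3,\qquad\theta_{\ell+1}=\frac{e^{\theta_\ell}-1}{8},\qquad
\psi_\ell(t)=2^{-8}\exp\big(\theta_\ell\,t-2^{\ell-2}\big).
\]
The map $\theta\mapsto(e^\theta-1)/8$ is convex, vanishes at $0$, and is less than $2.4$ at $3$. Hence $\theta_\ell\le3(4/5)^\ell$ and $\sum_\ell\theta_\ell\le15$. Since $\theta\le e^\theta-1\le\theta e^\theta$ for $\theta\geq 0$, it follows that
\begin{equation}\label{eq:theta}
3\cdot8^{-\ell}\le\theta_\ell\le\beta\cdot8^{-\ell},\qquad\text{where }\beta=3e^{15}.
\end{equation}
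Let $M_\ell$ be the largest integer $t$ with $\psi_\ell(t)<1$, that is, with $t<(2^{\ell-2}+8\ln2)/\theta_\ell$. Then $M_0=1$ and $1\le M_\ell\le3\cdot16^\ell$.

\begin{lemma}\label{le:counter}
For each $\ell\ge0$ and each finite set $D$, there is a random counter on $D$, with $M_\ell$ outputs and $O(32^\ell)$ gates, which fails to count any fixed $T\subseteq D$ with probability at most $\psi_\ell(|T|)$.
\end{lemma}
\begin{proof}
The counter of level $0$ is the OR of all inputs. It counts the sets of size at most one, and $\psi_0(t)\ge1$ for $t\ge2$.

For $\ell\ge1$ we perform two independent \emph{trials}, each consisting of three steps.
\begin{enumerate}
\item Assign each element of $D$ independently and uniformly to one of the parts $D_1,\dots,D_{16}$.
\item Build an independent counter of level $\ell-1$ on each part.
\item Sort the $16M_{\ell-1}$ outputs of these counters in nonincreasing order.
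\end{enumerate}
For the last step we use the network of \citet{batcher1968}, which sorts $L$ values with $O(L\log^2L)$ comparators. On binary values, a comparator is one OR gate and one AND gate. For $j\le M_\ell$, let $o_j$ be the OR of the $j$-th sorted values of the two trials, or the empty OR if $j>16M_{\ell-1}$.

On input $T$, each trial sorts a list with at most $\sum_a|T\cap D_a|=|T|$ ones, so the result is always a counter. Let $t=|T|$. If $t>M_\ell$, then $\psi_\ell(t)\ge1$ and the probability bound is trivial. If $t\le M_\ell$, then $T$ is counted provided that, in at least one trial, all sixteen sets $T\cap D_a$ are counted. Each $|T\cap D_a|$ is binomial with parameters $t$ and $1/16$. By induction and the union bound, a given trial fails with probability at most
\begin{align*}
16\,\mathbb{E}\,\psi_{\ell-1}(|T\cap D_1|)
&=2^{-4}\exp(-2^{\ell-3})\Big(1+\frac{e^{\theta_{\ell-1}}-1}{16}\Big)^{t}\\
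&\le2^{-4}\exp\big(\theta_\ell\,t/2-2^{\ell-3}\big)=\sqrt{\psi_\ell(t)}.
\end{align*}
Both trials therefore fail with probability at most $\psi_\ell(t)$.

The number $\Gamma_\ell$ of gates satisfies $\Gamma_0=1$ and $\Gamma_\ell\le32\,\Gamma_{\ell-1}+O(\ell^2\,16^\ell)$. Dividing by $32^\ell$ and using $\sum_\ell\ell^22^{-\ell}<\infty$ gives $\Gamma_\ell=O(32^\ell)$.
\end{proof}

\begin{lemma}\label{le:thr}
For $d\ge\max\{k,2\}$, there is a circuit with $d$ inputs and $O(k^2\log d)$ gates whose output is $1$ exactly when at least $k$ inputs are $1$. A randomized algorithm, polynomial in $d$, produces such a circuit with probability at least $1-d^{-3}$.
\end{lemma}
\begin{proof}
Let $\ell$ be the least integer with $16^\ell\ge8\beta k$, so that $16^\ell=O(k)$. By~\eqref{eq:theta} we have $\theta_\ell k\le2^{\ell-3}$. Hence $\psi_\ell(k)\le\exp(-2^{\ell-3})<1$, and in particular $M_\ell\ge k$. Take $\rho=\lceil2^{3-\ell}(k+3)\ln d\rceil$ independent counters of level $\ell$, and output the OR of their $k$-th outputs.

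This circuit rejects every set with fewer than $k$ elements. It rejects a fixed set of $k$ elements with probability at most $\exp(-2^{\ell-3}\rho)\le d^{-k-3}$. So, with probability at least $1-d^{-3}$, it accepts all sets of $k$ elements, and then all larger sets by monotonicity. The number of gates is
\[
O(\rho\,32^\ell)=O(32^\ell+16^\ell\,k\log d)=O(k^{5/4}+k^2\log d)=O(k^2\log d).
\]
The construction is explicit apart from its random choices and takes polynomial time.
\end{proof}

\subsection{A formulation of reduced size}
We can now give each node the cheaper of the two available tests.

\begin{theorem}\label{th:upper}
Every graph $\G$ has a $k$-core formulation with
\[
O\Big(n+\sum_{i\in V}\min\{d_i,\,k^2\log(d_i+1)\}\Big)
=O\big(n+\min\{m,\,k^2n\log(2+m/n)\}\big)
\]
variables and inequalities, no equations, and integer coefficients bounded by a polynomial in $n$. For every $W\subseteq V$ and every strictly positive $c$, in particular for $c=\mathbf 1$, problem~\eqref{eq:lp} has a unique optimal solution. This solution is binary in all variables and has $y=\chi^{C_k(\G\setminus W)}$. A randomized polynomial-time algorithm produces such a formulation with probability at least $3/4$.
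\end{theorem}
\begin{proof}
If $d_i\le k^2\log(d_i+1)$, let $O_i$ consist of the $d_i$ gates $i\wedge j$ with $j\in N(i)$, and let $\kappa_i=k$. Otherwise $d_i\ge\max\{k,2\}$. In that case apply the circuit of Lemma~\ref{le:thr} to $N(i)$, let $O_i$ consist of the AND of its output with $i$, and let $\kappa_i=1$. Condition~\eqref{eq:test} holds in both cases, and node $i$ uses $O(\min\{d_i,k^2\log(d_i+1)\})$ gates.

Proposition~\ref{pr:circuit} now gives the formulation and its optimal solutions. The second form of the size bound follows from $\sum_id_i=2m$ and the concavity of the logarithm. No coefficient exceeds $\max\{k,|A|\}$ in absolute value. Finally, if nodes of equal degree use copies of the same circuit, the probability of an error is at most $\sum_{d\ge2}d^{-3}<1/4$.
\end{proof}

For fixed $k$, each sampled circuit can be checked on all sets of $k$ inputs and resampled if necessary. The algorithm is then always correct and runs in expected polynomial time. For $k=1$, one OR gate replaces the circuit of Lemma~\ref{le:thr}, and the size is $O(n)$. We show next that linear size is impossible for every $k\ge2$.

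\section{Lower bound on the formulation size}\label{sec:lower}
We construct a graph in which many nodes have almost disjoint neighborhoods. We then show that each inequality of a formulation can be charged to a single node or edge, and that many such charges are needed.

\subsection{The instances}\label{sub:inst}
Let $k\ge2$ and $d\ge8k$. Let $H$ be a $d$-regular bipartite graph with no cycle of length at most $8$. Its sides $I$ and $X$ have $q$ nodes each, which we call \emph{lines} and \emph{points}, respectively. We write its edges as pairs $(i,v)\in I\times X$. Two distinct lines have at most one common neighbor.

Split $X$ into $\lceil q/d\rceil$ groups of at most $d$ points. For each group, add a clique on $k+1$ new nodes and join all of them to all points of the group. Let $Z$ be the set of new nodes and $\G$ the resulting graph. Since $q\ge d\ge2(k+1)$, this graph has at most $3q$ nodes. Its maximum degree is $d+k+1$, and each line has the same neighbors in $\G$ as in $H$.

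Fix any $k$-core formulation of $\G$. Let $P$ be its solution set, and write its inequalities as $s_r(p)\ge0$ for $r=1,\dots,R$, where the functions $s_r$ are affine.

A \emph{star} is a pair $(h,T)$ with $h\in I$, $T\subseteq N(h)$ and $|T|=k$. The set $Z\cup T\cup\{h\}$ is a $k$-subcore. By (F1), we can fix a solution $p_{h,T}\in P$ whose $y$-part is the incidence vector of this set. For $i\in I$ and $S\subseteq N(i)$, consider the face
\[
F(i,S)=\{(y,z)\in P~:~y_j=0\ \ \forall\,j\in N(i)\setminus S\}.
\]
It is nonempty, since $Z$ is a $k$-subcore. By (F2),
\begin{equation}\label{eq:face}
y_i=0\text{ on }F(i,S)\qquad\text{whenever }|S|<k.
\end{equation}

\subsection{Classification of the inequalities}
We say that inequality $r$ \emph{marks} the edge $(i,v)$ of $H$ if both of the following hold:
\begin{itemize}
\item $s_r$ is identically zero on $F(i,\emptyset)$;
\item $s_r(p_{h,T})>0$ for some star $(h,T)$ with $h\ne i$ and $v\in T$.
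\end{itemize}
The absence of short cycles restricts the edges that a single inequality can mark.

\begin{lemma}\label{le:types}
Each inequality $r$ satisfies at least one of the following:
\begin{itemize}
\item[\textup{(a)}] some line belongs to all the edges marked by $r$;
\item[\textup{(b)}] some point belongs to all the edges marked by $r$;
\item[\textup{(c)}] there is an edge $(h,v)$ such that every star $(h',T')$ with $s_r(p_{h',T'})>0$ has $h'=h$ and $v\in T'$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (a) and (b) fail. As $H$ is bipartite, $r$ then marks two edges $(i,v)$ and $(i',v')$ with $i\ne i'$ and $v\ne v'$. Since $s_r$ vanishes on $F(i,\emptyset)$ and on $F(i',\emptyset)$, every star $(h',T')$ satisfies
\begin{equation}\label{eq:meet}
s_r(p_{h',T'})>0\ \Longrightarrow\ T'\cap N(i)\ne\emptyset\ \text{ and }\ T'\cap N(i')\ne\emptyset.
\end{equation}
Let $(h,T)$ be a star witnessing that $r$ marks $(i,v)$, and choose $j\in T\cap N(i')$. If $h=i'$ or $j=v$, then $i,v,i'$ is a path of $H$. Otherwise $i,v,h,j,i'$ is a path of $H$. In both cases, $H$ has a path of length at most $4$ from $i$ to $i'$ whose first edge is $(i,v)$. By symmetry, it has such a path whose last edge is $(i',v')$.

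Two distinct paths of length at most $4$ with the same ends would yield a cycle of length at most $8$. Hence there is only one such path from $i$ to $i'$. Since $v\ne v'$, it has length $4$, and so it is $i,v,h,v',i'$. In particular, $i$ and $i'$ are at distance $4$ in $H$, and this path is the only walk of length $4$ from $i$ to $i'$ in $H$.

By~\eqref{eq:meet}, any star $(h',T')$ with $s_r(p_{h',T'})>0$ gives a walk $i,j_1,h',j_2,i'$ with $j_1,j_2\in T'$. Therefore $h'=h$ and $j_1=v$, which proves (c).
\end{proof}

Assign each inequality satisfying (a) to one line as in (a). Assign each remaining inequality satisfying (b) to one point as in (b). Let $\cR_i$ and $\cR_v$ be the sets of inequalities assigned to line $i$ and to point $v$. For each of the $R_0$ unassigned inequalities, choose one edge as in (c) and declare it \emph{blocked}. The other edges of $H$ are \emph{free}. By construction,
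\begin{equation}\label{eq:sum}
R=R_0+\sum_{i\in I}|\cR_i|+\sum_{v\in X}|\cR_v|.
\end{equation}

\subsection{Inequalities shared by several nodes}
For a free edge $(i,v)$, let
\[
B_{i,v}=\{r\in\cR_i~:~r\text{ marks }(i,v)\}.
\]
Call a free edge $(i,v)$ \emph{covered} if there is a set $S\subseteq N(i)\setminus\{v\}$ of $k-1$ points such that $(i,j)$ is free for all $j\in S$ and $B_{i,v}\subseteq\bigcup_{j\in S}B_{i,j}$. The next lemma shows that covered edges have to be paid for by the inequalities assigned to their points.

\begin{lemma}\label{le:covered}
Each point $v$ belongs to at most $|\cR_v|+1$ covered edges.
\end{lemma}
\begin{proof}
Suppose that $(h,v)$ is covered for all $h$ in a set $J$ of $|\cR_v|+2$ lines. Let $S_h$ be a corresponding set of $k-1$ points, and write $p_h=p_{h,S_h\cup\{v\}}$. The homogeneous system
\begin{equation}\label{eq:dep}
\sum_{h\in J}\alpha_h=0,\qquad\sum_{h\in J}\alpha_h\,s_r(p_h)=0\quad\forall\,r\in\cR_v
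\end{equation}
has more unknowns than equations, so it has a nonzero solution $\alpha$. Choose $i\in J$ with $\alpha_i>0$, and let $F=F(i,S_i)$. We claim that
\begin{equation}\label{eq:dir}
\sum_{h\in J}\alpha_h\,s_r(p_h)\ge0\qquad\text{for every $r$ such that $s_r$ is identically zero on }F.
\end{equation}
Fix such an $r$. The claim is clear if $s_r(p_h)=0$ for all $h\in J\setminus\{i\}$. Assume therefore that $s_r(p_h)>0$ for some $h\ne i$. Since $F(i,\emptyset)\subseteq F$, inequality $r$ marks $(i,v)$.

If $r$ were unassigned, then by (c) the star $(h,S_h\cup\{v\})$ would contain a blocked edge, whereas all its edges are free. So $r$ is assigned, necessarily to $i$ or to $v$. Suppose that $r\in\cR_i$. Then $r\in B_{i,v}$, and hence $r$ marks $(i,j)$ for some $j\in S_i$. A star $(h',T')$ witnessing this has $h'\ne i$, and so $T'\cap N(i)=\{j\}$. Thus $p_{h',T'}\in F$ and $s_r(p_{h',T'})>0$, contrary to the choice of $r$. We conclude that $r\in\cR_v$, and~\eqref{eq:dir} follows from~\eqref{eq:dep}.

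As $F$ is nonempty and convex, averaging gives a solution $p^*\in F$ with $s_r(p^*)>0$ for every $r$ such that $s_r$ is not identically zero on $F$. For $\varepsilon>0$, put
\[
p^\varepsilon=p^*+\varepsilon\sum_{h\in J}\alpha_hp_h.
\]
Since $\sum_h\alpha_h=0$, every affine function $f$ satisfies $f(p^\varepsilon)=f(p^*)+\varepsilon\sum_h\alpha_hf(p_h)$. Hence $p^\varepsilon$ satisfies all the equations of the formulation. By~\eqref{eq:dir} and the choice of $p^*$, it also satisfies all the inequalities when $\varepsilon$ is small. So $p^\varepsilon\in P$.

The coordinate $y_v$ of $p^\varepsilon$ equals $\varepsilon\sum_h\alpha_h=0$. If $j\in N(i)\setminus(S_i\cup\{v\})$, then $y_j=0$ at $p^*$ and at every $p_h$, because $N(h)\cap N(i)=\{v\}$ for $h\in J\setminus\{i\}$. Hence $p^\varepsilon\in F$. But the coordinate $y_i$ of $p^\varepsilon$ equals $\varepsilon\alpha_i>0$, which contradicts~\eqref{eq:face}.
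\end{proof}

\subsection{Counting the inequalities}
At each line, the sets $B_{i,v}$ of the uncovered free edges form a cover-free family. We use the following classical bound \citep{dyachkov1982}, with the argument of \citet{furedi1996}.

\begin{lemma}\label{le:cff}
Let $k\ge2$ and $u\ge2k$. Let $B_1,\dots,B_u$ be subsets of a set of $t$ elements, none of which is contained in the union of $k-1$ others. Then
\[
t\ge\min\Big\{\frac u2,\ \frac{k^2\log u}{48\log k}\Big\}.
\]
\end{lemma}
\begin{proof}
No member lies in the union of at most $k-1$ others, and in particular $t\ge1$. Put $a=k(k-1)/2$ and $\tau=\lceil t/a\rceil\le t$. Call a nonempty set of at most $\tau$ elements \emph{private} if it lies in exactly one member.

Suppose that $k$ members, say $B_1,\dots,B_k$, contain no private set. For each $j\le k$, the set $B_j\setminus(B_1\cup\dots\cup B_{j-1})$ has more than $\tau(k-j)$ elements. Otherwise it would split into at most $k-j$ sets of size at most $\tau$, each lying in another member, and $B_j$ would be covered by at most $k-1$ others. Summing over $j$ gives $t>\tau a\ge t$, which is impossible. Therefore
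\[
\frac u2\le u-k+1\le\sum_{j=1}^{\tau}\binom tj.
\]
If $\tau=1$, then $t\ge u/2$. Otherwise $t/a\le\tau\le2t/a$, and the sum is at most $(et/\tau)^\tau\le(ea)^{2t/a}$. Thus $t\ge a\ln(u/2)/(2\ln(ea))$. To finish, use $a\ge k^2/4$, $\ln(u/2)\ge\frac12\ln u$ and $\ln(ea)\le3\ln k$.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $\gamma>0$ such that, for all integers $k\ge2$, $\Delta\ge32k$ and $n\ge\Delta^5$, some graph with $n$ nodes and maximum degree at most $\Delta$ has no $k$-core formulation of size less than
\[
\gamma\,n\cdot\min\Big\{\Delta,\ \frac{k^2\log\Delta}{\log k}\Big\}.
\]
\end{theorem}
\begin{proof}
Consider first the graph of Subsection~\ref{sub:inst}, and suppose that $R\le qd/4$. By Lemma~\ref{le:covered} and~\eqref{eq:sum}, the number of edges of $H$ that are blocked or covered is at most
\[
R_0+\sum_{v\in X}(|\cR_v|+1)\le R+q\le qd/2.
\]
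Let $u_i\le d$ be the number of free, uncovered edges at line $i$. Then $\sum_iu_i\ge qd/2$, so at least $q/3$ lines have $u_i\ge d/4\ge2k$. For each such line, the sets $B_{i,v}\subseteq\cR_i$ of these $u_i$ edges satisfy the hypothesis of Lemma~\ref{le:cff}. The sets $\cR_i$ are pairwise disjoint, and so
\begin{equation}\label{eq:R}
R\ge\frac q3\,\min\Big\{\frac d8,\ \frac{k^2\log(d/4)}{48\log k}\Big\}.
\end{equation}
This bound also holds, trivially, when $R>qd/4$. The whole argument is unchanged if isolated nodes are added to $\G$.

It remains to choose $H$. For every prime power $\sigma$, there is a $(\sigma+1)$-regular bipartite graph of girth $12$ with $q_0=1+\sigma+\dots+\sigma^5$ nodes on each side \citep{benson1966}. Take a power of two $\sigma$ with $\Delta/4\le\sigma<\Delta/2$, and let $d=\sigma+1$. Then $d\ge8k$, $d+k+1\le\Delta$, and $3q_0\le6\sigma^5\le n$. Let $H$ consist of $\lfloor n/(3q_0)\rfloor$ disjoint copies of this graph, so that $n/6\le q\le n/3$. Complete $\G$ to $n$ nodes with isolated nodes. Since $\Delta\geq 64$, we have $d/4\ge\Delta/16\ge\Delta^{1/3}$, and the theorem follows from~\eqref{eq:R}.
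\end{proof}

On graphs of maximum degree $\Delta$, Theorem~\ref{th:upper} gives size $O(n\min\{\Delta,k^2\log\Delta\})$. The two bounds thus differ by a factor $O(\log k)$. For $32k\le\Delta\le k^2$ both are $\Theta(n\Delta)$. For fixed $k$, they also match in terms of the number of edges.

\begin{corollary}\label{co:tight}
Fix $k\ge2$, and let $n\ge(32k)^5$ and $32kn\le m\le n^2$. In the worst case over graphs with $n$ nodes and at most $m$ edges, the minimum size of a $k$-core formulation is $\Theta(n\log(m/n))$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, apply Theorem~\ref{th:lower} with $\Delta=\lfloor\min\{m/n,n^{1/5}\}\rfloor\ge32k$. The graph has at most $n\Delta/2\le m$ edges, and $\Delta\ge\frac12(m/n)^{1/5}$. Hence $\log\Delta=\Omega(\log(m/n))$.
\end{proof}

\section{A formulation for the Collapsed $k$-Core Problem}\label{sec:coll}
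Given a budget $b$, the Collapsed $k$-Core Problem is to minimize $|C_k(\G\setminus W)|$ over the sets $W\subseteq V$ with $|W|=b$. We follow the dualization approach of \citet{cerulli2023}, after the standard step of moving the linking constraints into the objective. This step avoids bilinear terms.

Write the system of Theorem~\ref{th:upper}, bounds included, as $Qy+Q'z\le f$. Let $\Lambda\ge1$ be an integer upper bound on the absolute values of the subdeterminants of $[Q\ \ Q']$, and put $\mu=n\Lambda$. Hadamard's inequality provides such a $\Lambda$ of polynomial encoding length. Consider
\begin{subequations}\label{eq:milp}
\begin{align}
\min_{w,\pi}\quad&f^\top\pi\\
\text{s.t.}\quad&Q^\top\pi+\mu w=\mathbf 1,\qquad (Q')^\top\pi=0\\
&\sum_{i\in V}w_i=b\\
&\pi\ge0,\quad w\in\{0,1\}^V.
\end{align}
\end{subequations}

\begin{corollary}
Model~\eqref{eq:milp} is an exact mixed-integer linear formulation of the Collapsed $k$-Core Problem. It has $n$ binary variables and $O(n+\min\{m,k^2n\log(2+m/n)\})$ continuous variables and constraints.
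\end{corollary}
\begin{proof}
Fix $w=\chi^W$. The solution set $P$ of the system is a nonempty polytope. By LP duality, the minimum over $\pi$ equals
\[
\max\Big\{\sum_{i\in V}y_i-\mu\sum_{i\in W}y_i~:~(y,z)\in P\Big\},
\]
and this maximum is attained at a vertex. By Cramer's rule, each positive coordinate of a vertex is at least $1/\Lambda$. A vertex with $y_i>0$ for some $i\in W$ thus has value at most $n-\mu/\Lambda=0$. Over the solutions with $y_i=0$ for all $i\in W$, the maximum is $|C_k(\G\setminus W)|\ge0$ by Theorem~\ref{th:upper}. Hence the minimum over $\pi$ equals $|C_k(\G\setminus W)|$. The size bound is that of Theorem~\ref{th:upper}.
\end{proof}

\section{Conclusion}\label{sec:concl}
For fixed $k\ge2$, the $k$-core left by any removal of nodes can be computed by an LP with $O(n\log n)$ variables and constraints whose optimal solution is unique and binary. This order cannot be improved by any LP that is exact for all nonnegative node weights. The reduction in size carries over to the Collapsed $k$-Core Problem.

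Our bounds concern the numbers of variables and constraints. The new formulation does not have fewer nonzero coefficients than the edge-based one, its constants have not been optimized, and the penalty $\mu$ is large. We have not tested it computationally.

Three questions remain. The first is to close the factor $\log k$ between Theorems~\ref{th:upper} and~\ref{th:lower}, which reflects the classical gap in the bounds for cover-free families. The second is to determine the optimal size on dense graphs when $k$ is large, say $k=\sqrt n$, where instances without short cycles are too sparse to match the upper bound. The third is whether a smaller LP exists if exactness is required only for unit weights. Theorem~\ref{th:upper} covers that setting, but Theorem~\ref{th:lower} does not.

\end{document}
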